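# Multi-fidelity diffusion sampling with optimal compute rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *multi-fidelity sampling*, the drift of a diffusion is available through a ladder of networks, and accuracy $\delta$ typically costs $\delta^{-\gamma}$ per call. The best known samplers reach error $\varepsilon$ for roughly the price $\varepsilon^{-\gamma}$ of one accurate call. We determine the optimal expected price, which is polynomially smaller. We first prove lower bounds for every relation between cost and accuracy. We then match them with `SignWalk`, a random walk that uses the drift only to choose the signs of its steps and has no discretization error. For a bounded measurable drift, fixed dimension and horizon, and uniformly accurate networks, the optimal cost is of order $\varepsilon^{1-\gamma}$ if $\gamma>1$ and $\log(1/\varepsilon)$ if $\gamma=1$. If $\gamma<1$, *exact* sampling has finite expected cost. We also find the optimal rates under mean-square accuracy, and show that adapting to unknown $\gamma$ costs one logarithmic factor.

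## 1 Introduction

A diffusion model generates a sample by simulating a stochastic differential equation (SDE) whose drift is computed by a neural network. Larger networks are more accurate and more expensive. When several are available, the sampler must decide where to evaluate the drift and how much to pay for each evaluation.

Suppose that accuracy $\delta$ costs $\delta^{-\gamma}$. The Euler–Maruyama scheme with one network then needs compute $\varepsilon^{-\gamma-1}$ to reach error $\varepsilon$. The closest work to ours is that of Jacot (2026), whose multilevel Euler–Maruyama method lowers this to $\varepsilon^{-\gamma}$ when $\gamma>2$. The whole simulation then costs as much as one evaluation of an $\varepsilon$-accurate network. This leaves two questions open: is one accurate evaluation per sample really needed, and what is the optimal cost when $\gamma\le2$?

We answer both for the task of producing a sample with the right *law*. We show that an $\varepsilon$-accurate network needs to be called in only an $O(\varepsilon)$ fraction of the runs, and that the output can still have exactly the law of the SDE driven by that network.

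**Related work.** Jacot's method builds on multilevel Monte Carlo (Giles, 2008), and Paing and Jacot (2026) use the same cost model for convex optimization. Another line of work counts calls to a single score network. Chen et al. (2026) need a number of calls polylogarithmic in $1/\varepsilon$, which in our model gives cost $\varepsilon^{-\gamma}$ up to logarithms. Xun and Price (2026) prove lower bounds in the dimension. Speculative sampling (De Bortoli et al., 2025) drafts steps cheaply, but verifies them with the large network.

The exact simulation method of Beskos and Roberts (2005) relies on the drift being a gradient. Blanchet and Zhang (2020) treat general smooth multivariate diffusions, with infinite expected running time. Parametrix methods (Bally and Kohatsu-Higa, 2015; Henry-Labordère et al., 2017) use random time grids, as we do, but return signed weights rather than samples.

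We also borrow four ideas. Choosing the sign of a symmetric step underlies the Barker proposal (Livingstone and Zanella, 2022) and the approximate SDE schemes of Iguchi et al. (2024). Splitting a common component off a transition kernel goes back to Nummelin (1978). Deciding a comparison with a uniform variable from successively finer bounds is the series method (Devroye, 1986; Łatuszyński et al., 2011). Spreading a budget over geometric cost levels, to avoid knowing their biases, is done for optimization by Fiegel et al. (2020).

**Main contributions**

- We prove lower bounds on the expected cost of any sampler, for every accuracy profile, under uniform and under mean-square accuracy.
- We give `SignWalk`, which matches these bounds for fixed dimension and horizon. It improves polynomially on $\varepsilon^{-\gamma}$ for every $\gamma>0$.
- Given the exact drift, `SignWalk` samples *exactly* with $O(dT)$ expected evaluations, in dimension $d$ and with horizon $T$. The drift need not be continuous or a gradient.
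- A variant has dimension-free cost. Under uniform accuracy and in high dimension, its dependence on the horizon is also optimal up to logarithms.
- We show that adapting to an unknown exponent $\gamma$ costs a logarithmic factor, which is unavoidable.

## 2 Problem setting

Fix $d\ge1$, $T\ge1$ and a Borel drift $f:[0,T]\times\mathbb R^d\to\mathbb R^d$ with Euclidean norm $|f|\le1$. By Girsanov's theorem, the equation
$$dX_t=f(t,X_t)\,dt+dW_t,\qquad X_0=0,\tag{1}$$
has a weak solution that is unique in law. We write $X^f$ for this solution and $\mu^f_t$ for the law of $X^f_t$.

The drift is accessed through Borel *networks* $f_0,f_1,\dots$ with $|f_j|\le1$. A call to level $j$ at $(t,x)$ returns $f_j(t,x)$ and costs $2^j$. A *sampler* is a randomized algorithm that makes adaptive calls, halts almost surely and returns a point of $\mathbb R^d$. Its *error* is the total variation distance between its output law and $\mu_T^f$. Its *cost* is the expected total cost of its calls, that is, the average compute per generated sample.

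**Problem setting remarks.** A drift bounded by $B$ reduces to this setting by Brownian scaling, with horizon $B^2T$. Rounding costs up to powers of two loses a factor of two. For a finite ladder, one may take $f$ to be the largest network.

Equation (1) covers diffusion models for bounded data, in their stochastic localization form (Montanari, 2023). If the data point $x^\star$ lies in the unit ball and $W'$ is an independent Brownian motion, then $X_t=tx^\star+W'_t$ solves (1) with the denoiser $f(t,x)=\mathbb E[x^\star\mid X_t=x]$. The variable $X_T/T$ is the data plus Gaussian noise of variance $1/T$.

## 3 Assumptions

We assume no regularity of the drift or of the networks. Their accuracy is described by a *profile* $1\ge\delta_0\ge\delta_1\ge\cdots$ that tends to $0$. Let $\omega$ be the probability measure on $[0,T]$ with density $1/(2\sqrt{T(T-t)})$.

**Assumption 1 (Accuracy of the networks).** One of the following holds for all $j$.

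- **(a) Uniform:** $|f-f_j|\le\delta_j$ everywhere.
- **(b) Mean-square:** $\int\mathbb E\,|(f-f_j)(t,X_t^f)|^2\,\omega(dt)\le\delta_j^2$.

Condition (b) is weaker than (a). It holds whenever the mean-square error under the true marginal is at most $\delta_j^2$ at every time.

**Definition 1 (Optimal cost).** $\mathcal C_a(\varepsilon)$ is the infimum of the worst-case cost over samplers whose error is at most $\varepsilon$ on every instance satisfying (a). We define $\mathcal C_b(\varepsilon)$ in the same way from (b).

**Definition 2 (Complexity of a profile).** Let $K(\eta)=\min\{j:\delta_j\le\eta\}$, and set
$$H_a(\eta)=\sum_{j<K(\eta)}2^j\delta_j,\qquad H_b(\eta)=\min_{0\le i\le K(\eta)}\Big\{2^i+\frac1\eta\Big(\sum_{i\le j<K(\eta)}2^{j/2}\delta_j\Big)^2\Big\}.$$

For $H_a$ we allow $\eta=0$. In that case $K(0)$ may be infinite, and we put $f_\infty=f$. One call at accuracy $\eta$ costs $2^{K(\eta)}$, whereas $H_a$ discounts the price of each level by its error.

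Throughout, $0<\varepsilon\le1/128$ and $L=\log(1000\,T/\varepsilon)$.

## 4 Lower bound

**Theorem 1 (Lower bounds on the cost).** For every profile and all $d,T\ge1$:

1. $\mathcal C_a(\varepsilon)\ge\frac16H_a(12\varepsilon/\sqrt T)$.
2. $\mathcal C_b(\varepsilon)\ge\frac1{312}\big(H_b(13\varepsilon)-1\big)$.
3. If $d\ge T$, then $\mathcal C_a(\varepsilon)\ge c\,T L^{-9/2}\,H_a(CL^2\varepsilon/\sqrt T)$, where $c,C>0$ are universal.

**Ideas of the proof.** The proof is in Appendix A. The levels up to $j$ can hide a constant drift of size $\delta_j$. This drift moves the target law by order $\delta_j$, so a higher level must be called with probability at least of that order. Under (b), the hidden drift can be concentrated on short random time intervals, one for each level. For part 3, a known drift stores almost $T$ independent perturbations in different coordinates of $X_T$, and one call reveals only one of them.

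**Link with the upper bounds.** For fixed $d$ and $T$, Theorem 3 matches parts 1 and 2 up to constants in the cost and in $\varepsilon$. It matches part 3 up to powers of $L$ in the cost and in $\varepsilon$, apart from the calls to level $0$.

## 5 Algorithm

**Steps.** A step has a duration $\tau$, a length scale $\sigma(\tau)$ and an independent symmetric direction $Z$. The first two are increasing functions of one exponential variable $\zeta$ of mean $1$, and this defines the function $\sigma(\cdot)$ on $[0,\infty)$. The direction has density $\rho$ with respect to $\mathcal N(0,I_d)$. There are two modes.

| | Exact mode | Dimension-free mode |
|---|---|---|
| $D$ | $d$ | $4L$ |
| $\tau$ | $\zeta-2d(1-e^{-\zeta/(2d)})$ | $\zeta^2/(4D)$ |
| $\sigma(\tau)$ | $\sqrt d\,(1-e^{-\zeta/(2d)})$ | $\zeta/(2\sqrt D)$ |
| $\rho(z)$ | $\frac12(1+\lvert z\rvert^2/d)$ | $1$ |

In exact mode, $Z$ is rotation invariant and $|Z|^2$ is an equal mixture of $\chi^2_d$ and $\chi^2_{d+2}$, so a step takes $O(d)$ arithmetic. In both modes we define
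$$a(z)=\frac{z}{\sqrt D\,\rho(z)}.$$
In exact mode, $|a(z)|=2\sqrt d\,|z|/(d+|z|^2)\le1$.

**Margins.** The algorithm takes a set of levels $\mathcal J$ and margins $\theta_j\ge0$ for $j\in\mathcal J$. If $\mathcal J$ is finite, the last margin is $0$. Otherwise the margins tend to $0$. We write $j^+$ for the successor of $j$ in $\mathcal J$.

> **Algorithm 1: `SignWalk`**
>
> **Parameters:** the mode, $\mathcal J$, $(\theta_j)$.
>
> **Init:** Draw independent durations $\tau_1,\tau_2,\dots$ and set $t_k=T-\tau_1-\dots-\tau_k$. Let $N=\max\{k\ge0:t_k>0\}$. Draw $x\sim\mathcal N(0,\sigma(t_N)^2I_d)$.
>
> **For** $k=N$ down to $1$:
> 1. Draw a fresh direction $Z$ and a fresh uniform variable $U$ on $[-1,1]$.
> 2. For $j\in\mathcal J$ in increasing order, compute $y_j=\langle f_j(t_k,x),a(Z)\rangle$. Stop at the first $j$ with $|y_j-U|\ge\theta_j$.
> 3. Set $x\leftarrow x+\operatorname{sign}(y_j-U)\,\sigma(\tau_k)Z$.
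>
> **Output** $x$.

**`SignWalk` explanations.** Whatever the drift, the law of $X_t$ dominates a fixed multiple of a Gaussian whose variance is smaller than $t$. This component can be sampled without any call. The exact mode is tuned so that the rest of the law is a *nonnegative* mixture of simple terms: run the diffusion to an earlier time, then take one symmetric step with a biased sign. Unrolling this decomposition gives the algorithm.

Each sign comes from a comparison with $U$. A cheap network settles the comparison unless $U$ falls within its margin, so expensive calls are rare.

## 6 Theoretical guarantees

The proofs for this section are in Appendix B. We start with the cost, which we bound without any accuracy assumption.

**Proposition 2 (Budget use).** We have $\mathbb EN\le36DT$, and the cost of `SignWalk` is at most
$$36DT\Big(2^{\min\mathcal J}+\sum_j2^{j^+}\theta_j\Big),$$
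where the sum runs over the levels that have a successor.

**Theorem 3 (Upper bounds on the cost).** With suitable levels and margins, `SignWalk` achieves the following for every profile.

1. Under (a), for any $\eta\ge0$, the output of the exact mode has law *exactly* $\mu_T^{f_{K(\eta)}}$, at cost at most $36dT(1+8H_a(\eta))$.
2. With $D=\min(d,4L)$,
$$\mathcal C_a(\varepsilon)\le36DT\Big(1+8H_a\big(\varepsilon/\sqrt T\big)\Big),\qquad \mathcal C_b(\varepsilon)\le72DT\,H_b\Big(\frac{\varepsilon}{180DT}\Big).$$

Part 1 gives guarantees beyond total variation. By Girsanov's theorem, the output is within $T\eta^2/2$ of $\mu_T^f$ in Kullback–Leibler divergence. If $f$ is $\kappa$-Lipschitz in $x$, synchronous coupling and Grönwall's lemma bound the Wasserstein-2 distance by $\eta Te^{\kappa T}$. The improvement over multilevel Euler–Maruyama therefore also holds in the distance that its pathwise guarantee controls.

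**Corollary 4 (Rates).** Let $\delta_j=\min(1,A2^{-j/\gamma})$. As $\varepsilon\to0$ with $A,\gamma,d,T$ fixed, the optimal costs are as follows.

| Assumption 1(a) | $\gamma<1$ | $\gamma=1$ | $\gamma>1$ |
|---|---|---|---|
| $\mathcal C_a(\varepsilon)$ | $\Theta(1)$, attained with zero error | $\Theta(\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{1-\gamma})$ |

| Assumption 1(b) | $\gamma<2$ | $\gamma=2$ | $\gamma>2$ |
|---|---|---|---|
| $\mathcal C_b(\varepsilon)$ | $\Theta(\varepsilon^{-\gamma/2})$ | $\Theta(\varepsilon^{-1}\log^2\frac1\varepsilon)$ | $\Theta(\varepsilon^{1-\gamma})$ |

The margins used so far depend on the profile. They can instead be set from a budget alone.

**Theorem 5 (Unknown accuracy).** Given a budget $\Lambda\ge144dT$, let $\lambda=\Lambda/(72dT)$ and $i=\lfloor\log_2\lambda\rfloor$. Run the exact mode with
$$\mathcal J=\{i,i+1,\dots\},\qquad\theta_j=\frac{\lambda\,i}{2^{j+1}j(j+1)}.$$

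1. The cost is at most $\Lambda$. In each of the six cases of Corollary 4, the error is at most $\varepsilon$ once $\Lambda$ exceeds $C'\log(1/\varepsilon)$ times the stated rate, where $C'$ depends only on $A,\gamma,d,T$.
2. The logarithm cannot be removed in general. Suppose that one sampler has error at most $R^{-1/(\gamma-1)}$ under (a) with $\delta_j=2^{-j/\gamma}$, for all $\gamma\in[2,3]$. Then its worst-case cost is $\Omega(R\log R)$ as $R\to\infty$, although $O(R)$ suffices for each known $\gamma$.

## 7 Discussion

**Scope of the gain.** The gain concerns expected cost and accuracy in law. By Lemma 6 below, some runs must call a network of accuracy $O(\varepsilon)$, so a hard cap on every run cannot beat $\varepsilon^{-\gamma}$. Our construction also needs the Brownian noise and does not apply to deterministic flows.

**Drifts that are denoisers.** The constant drifts in Theorem 1(1) are denoisers of point masses, so that bound holds within diffusion models. Parts 2 and 3 use general drifts. For denoisers, the factor $T$ may be far from optimal. It would be interesting to combine our dependence on $\varepsilon$ with the number of steps, nearly linear in $d$, of Chen et al. (2026).

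## A Proof of Theorem 1

Let $\Phi$ be the standard normal distribution function. By concavity, for $x\ge0$,
$$\mathrm{TV}\big(\mathcal N(0,1),\mathcal N(x,1)\big)=2\Phi(x/2)-1\ge\tfrac13\min(x,1).\tag{2}$$
We also use the inequality $(x-\theta)_+\le x^2/(4\theta)$, valid for $\theta>0$.

The *null instance* has $f=f_j=0$ for all $j$. Fix a sampler. On the null instance, let $\Lambda_0$ be its cost, which we may assume finite, and let $n_j$ be its expected number of calls to levels above $j$. Since $\sum_{j<l}2^j\le2^l$,
$$\sum_j2^jn_j\le\Lambda_0.\tag{3}$$

**Lemma 6.** If the sampler has error at most $\varepsilon$ under (a), then $n_j\ge\frac13\min(\delta_j\sqrt T,1)-2\varepsilon$. In particular, $n_j\ge\delta_j/6$ whenever $\delta_j\sqrt T\ge12\varepsilon$.

*Proof.* Take $f=\delta_je_1$, with $f_l=0$ for $l\le j$ and $f_l=f$ for $l>j$. This instance satisfies (a). Run the sampler on it and on the null instance with the same randomness. The runs agree unless the null run calls a level above $j$, so the output laws are within $n_j$ of each other. By (2), the target laws are at distance at least $\frac13\min(\delta_j\sqrt T,1)$. The triangle inequality gives the first claim. The second follows because $\min(\delta_j\sqrt T,1)$ is then at least $\max(12\varepsilon,\delta_j)$. ∎

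**Proof of part 1.** Sum the bound of Lemma 6 over $j<K(12\varepsilon/\sqrt T)$ and use (3). ∎

**Proof of part 2.** Let the sampler have error at most $\varepsilon$ under (b), and hence under (a). Put $\eta=13\varepsilon$ and $K=K(\eta)$. Let $i\ge0$ be the least integer with $2^i\ge12\Lambda_0$, so that $2^i\le1+24\Lambda_0$. If $i\ge K$, then $H_b(\eta)\le2^K\le1+24\Lambda_0$ and we are done.

Assume $i<K$. From now on, indices $j$ range over $i\le j<K$. Define
$$h_j=12n_j,\qquad\beta_j=\sqrt{\delta_j^2-\delta_{j+1}^2}\ \ (j<K-1),\qquad\beta_{K-1}=\delta_{K-1}.$$
Lemma 6 and (3) give $2\eta\le h_j\le1$. We claim that
$$\Gamma:=\sum_j\beta_j^2/h_j<2\eta.\tag{4}$$

Suppose not, and set $w_j=(2\eta/\Gamma)\beta_j^2/h_j^2$. Then $h_j^2w_j\le\beta_j^2$ and $\sum_jh_jw_j=2\eta$. The latter implies $\sum_jw_j\le1$. View $[0,T/2)$ as a circle, place disjoint arcs $I_j$ of lengths $w_jT/2$ on it, and rotate them together by a uniform amount. Define
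$$f(t,x)=e_1\sum_jh_j\mathbf 1_{I_j}(t),\qquad f_l(t,x)=e_1\sum_{j<l}h_j\mathbf 1_{I_j}(t).$$
We have $\omega(I_j)\le w_j$, so the mean-square error of $f_l$ is at most $\sum_{j\ge l}\beta_j^2\le\delta_l^2$. Every rotation therefore gives an instance satisfying (b).

For every rotation the target is $\mathcal N(T\eta e_1,TI_d)$, which by (2) is at distance at least $\eta/3$ from the null target. The null run is independent of the rotation. The probability that, for some $j$, it calls a level above $j$ at a time in $I_j$ is thus at most $\sum_jw_jn_j=\eta/6$. Outside this event the two runs agree. Hence $\eta/3\le2\varepsilon+\eta/6$, which contradicts $\eta=13\varepsilon$ and proves (4).

By Cauchy–Schwarz, (3) and (4),
$$\Big(\sum_j2^{j/2}\beta_j\Big)^2\le\Gamma\sum_j2^jh_j\le24\eta\Lambda_0.$$
Since $\delta_j\le\sum_{j\le l<K}\beta_l$, we also have
$$\sum_j2^{j/2}\delta_j\le(1-2^{-1/2})^{-1}\sum_j2^{j/2}\beta_j.$$
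The square of this constant is less than $12$. Therefore $H_b(\eta)\le1+24\Lambda_0+288\Lambda_0$. ∎

**Proof of part 3.** Put $\ell=18L^3$ and $\eta=2304L^2\varepsilon/\sqrt T$. If $T<\ell$, the claim follows from part 1. Otherwise let $m=\lfloor T/\ell\rfloor$, so that $T/(36L^3)\le m\le d$. Fix $j<K(\eta)$.

*The instances.* For $1\le i\le m$, let $s_i=(i-1)\ell$ and $r_i(t)=\ell+|t-s_i|$. For $v\in\{\pm1\}^m$, define
$$g(t,x)=\sum_{i\le m}\frac{r_i'(t)}{2r_i(t)}\,x_ie_i,\qquad u_v(t)=\frac{\delta_j}{\sqrt\ell}\sum_{i\le m}v_ie_i\mathbf 1_{[s_i,s_i+\ell)}(t).$$
Let $\Pi$ be the projection onto the ball of radius $1/2$. The drift is $f=\Pi g+u_v$. Levels up to $j$ return $\Pi g$, and higher levels return $f$. Then $|f|\le1$ and (a) holds. A call above level $j$ reveals at most one $v_i$, and other calls reveal none.

*The target is nearly Gaussian.* Let $Y$ solve the linear SDE with drift $g+u_v$ and $Y_0=0$. The processes $M_i=Y_i/\sqrt{r_i}$ are independent and satisfy
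$$dM_i=r_i^{-1/2}\big((u_v)_i\,dt+dW_i\big).$$
The mean of $M_i$ stays in $[-1,1]$ and ends at $2(\sqrt2-1)\delta_jv_i$. Its final variance is $\int_0^Tdt/r_i\le2L$.

By the Gaussian maximal inequality, with probability at least $1-2me^{-L}\ge1-\varepsilon$, all $|M_i|$ stay below $3L$. Also $\sum_i1/r_i(t)\le2(1+\log m)/\ell\le2L/\ell$. On this event,
$$|g(t,Y_t)|^2\le\sum_i\frac{M_i(t)^2}{4r_i(t)}\le\frac{18L^3}{4\ell}=\frac14\quad\text{for all }t.$$
The projection is then inactive. Since $f$ is Lipschitz in $x$, $Y$ coincides on this event with the solution of (1) driven by the same $W$. The sampler's output law is thus within $2\varepsilon$ of the law of $Y_T$.

*A test function.* By (2), the variables $v_i\operatorname{sign}(Y_i(T))$ are independent with means at least $\alpha:=\delta_j/(3\sqrt L)$. Put $Q=4(\sqrt m+\alpha m)$, let $\operatorname{clip}$ denote truncation to $[-1,1]$, and define
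$$\chi_v(y)=\operatorname{clip}\Big(Q^{-1}\sum_{i\le m}v_i\operatorname{sign}(y_i)\Big).$$
At $y=Y_T$, the sum stochastically dominates $P+P'$, where $P$ is binomial with parameters $(m,\alpha)$ and, given $P$, the variable $P'$ is a sum of $m-P$ fair signs. Given $P$, we have $\mathbb E\operatorname{clip}(P'/Q)=0$, and $|P'|\le Q/2$ with probability at least $3/4$ by Chebyshev's inequality. Using $\mathbb EP^2\le\alpha m(1+\alpha m)\le\alpha mQ/4$, we get
$$\mathbb E\chi_v(Y_T)\ge\frac3{4Q}\,\mathbb E\min(P,Q/2)\ge\frac3{4Q}\Big(\alpha m-\frac{\mathbb EP^2}{2Q}\Big)\ge\frac{\alpha m}{2Q}.$$

*Counting calls.* Draw $v$ uniformly, and let $n$ be the expected number of calls above level $j$. Given the run, the unrevealed $v_i$ are independent fair signs. Since $\operatorname{clip}$ is odd and $1$-Lipschitz, the output $\hat X$ satisfies $\mathbb E\chi_v(\hat X)\le n/Q$. Consequently
$$n\ge\alpha m/2-4\varepsilon Q\ge\alpha m/4,$$
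where we used $\varepsilon\le1/128$ and $\alpha\sqrt m\ge\delta_j\sqrt T/(18L^2)\ge128\varepsilon$. For some $v$, the cost is therefore at least $2^{j+1}n\ge2^j\delta_jT/(216L^{7/2})$.

Finally, group the indices $j<K(\eta)$ by the dyadic interval that contains $\delta_j$. There are at most $2L$ groups, and each contributes at most $4\max_{j<K(\eta)}2^j\delta_j$ to $H_a(\eta)$. Choosing the best $j$ gives cost at least $TH_a(\eta)/(1728L^{9/2})$. ∎

## B Upper bounds

Let $S(s)=\mathbb P(\tau>s)$, and let $\pi$ be the density of $\tau$. Put $b=1/\sqrt d$ in exact mode and $b=0$ in dimension-free mode. In both modes $d\tau/d\zeta=\sigma/\sqrt D$, and the table of Section 5 gives
$$\frac{\pi(s)}{S(s)}=\frac{\sqrt D}{\sigma(s)},\qquad(\sigma^2)'(s)=1-b\,\sigma(s),\qquad\rho(z)=1+\frac{b\,(|z|^2-d)}{2\sqrt D}.\tag{5}$$
Let $\nu=\sum_{k\ge1}\pi^{*k}$ be the renewal density and $F(s)=\int_0^s\nu$ the renewal function.

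**Lemma 7.** We have $F(T)\le36DT$ and $\nu(T-t)\,dt\le72DT\,\omega(dt)$ on $[0,T]$.

*Proof.* The survival function $S$ equals $(1-\sigma/\sqrt d)^{2d}$ in exact mode and $e^{-2\sqrt D\sigma}$ in the other mode. By (5), $\sigma(s)^2\le s$. In both modes, therefore, $1-S(s)\le2\sqrt{Ds}$.

For $s\le s_0:=1/(16D)$, this gives
$$F(s)\le\sum_{k\ge1}(1-S(s))^k\le4\sqrt{Ds}\le1.$$
Any interval of length $s_0$ contains at most $1+F(s_0)\le2$ renewals in expectation. Hence, for all $s\le T$,
$$F(s)\le4\sqrt{Ds}+32Ds\le36D\sqrt{Ts}.$$

We now use a theorem of Brown (1980): if the interarrival law has a nonincreasing hazard rate, then the renewal function is concave. It applies by (5), since $\sigma$ increases. Thus $\nu(s)\le F(s)/s\le36D\sqrt{T/s}$ for almost every $s\le T$, which is the second claim. ∎

**Proof of Proposition 2.** We have $\mathbb EN=F(T)$. In a given step, condition on everything drawn before $U$. Level $j^+$ is called only if $|y_j-U|<\theta_j$, which has probability at most $\theta_j$. This bounds the expected cost of the step and shows that the step halts almost surely. Summing over the $N$ steps gives the claim. ∎

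The next identity is the decomposition described in Section 5.

**Lemma 8.** Let $g$ be a Borel drift with $|g|\le1$, and write $X=X^g$. Let $G\sim\mathcal N(0,I_d)$ and the direction $Z$ be independent of $X$. For every bounded Borel $\phi$ and every $t\in(0,T]$,
$$\mathbb E\phi(X_t)=S(t)\,\mathbb E\phi(\sigma(t)G)+\int_0^t\pi(t-r)\,\mathbb E\Big[\phi\big(X_r+\sigma(t-r)Z\big)\big(1+\langle g(r,X_r),a(Z)\rangle\big)\Big]dr.$$

*Proof.* Both sides integrate $\phi$ against finite signed measures, so we may take $\phi$ smooth and compactly supported. Put $P(s,x)=\mathbb E\phi(x+\sigma(s)G)$ and $V=SP$. For $s>0$, the heat equation and Gaussian integration by parts give
$$\partial_sP=\tfrac12(\sigma^2)'\Delta P,\qquad\nabla P=\frac{\mathbb E[\phi(x+\sigma G)G]}{\sigma},\qquad\Delta P=\frac{\mathbb E[\phi(x+\sigma G)(|G|^2-d)]}{\sigma^2}.$$
For any vector $u$, (5) then yields
$$\begin{aligned}
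-\partial_sV+\tfrac12\Delta V+\langle u,\nabla V\rangle
&=\pi P+\tfrac12Sb\sigma\,\Delta P+S\langle u,\nabla P\rangle\\
&=\pi\,\mathbb E\Big[\phi(x+\sigma G)\Big(\rho(G)+\frac{\langle u,G\rangle}{\sqrt D}\Big)\Big]\\
&=\pi\,\mathbb E\big[\phi(x+\sigma Z)(1+\langle u,a(Z)\rangle)\big].
\end{aligned}$$

Apply Itô's formula to $V(t-r,X_r)$ for $r\in[0,t-h]$, and use this identity with $u=g(r,X_r)$. The stochastic integral has mean zero because $\nabla V$ is bounded. As $h\to0$, $V(h,X_{t-h})\to\phi(X_t)$ boundedly. The time integrand is bounded by a constant multiple of the integrable function $\pi(t-r)$, so dominated convergence concludes. ∎

**Lemma 9.** Let $g$ be a Borel drift with $|g|\le1$. For $Z$ independent of $X^g$, put
$$y=\langle g(t,X^g_t),a(Z)\rangle,\qquad y_j=\langle f_j(t,X^g_t),a(Z)\rangle,$$
$$\xi(t)=\mathbb E\Big[\sup_{j\in\mathcal J}(|y_j-y|-\theta_j)_++\tfrac12(|y|-1)_+\Big].$$
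Then the output law of `SignWalk` is within $72DT\int\xi\,d\omega$ of $\mu_T^g$ in total variation.

*Proof.* We first study one step. Fix its time, position and direction, define $y$ and $y_j$ at that position, and let $M=\sup_j(|y_j-y|-\theta_j)_+$. Let $\psi$ be the mean over $U$ of the chosen sign.

If the step stops at level $j$ with a sign different from $\operatorname{sign}(y-U)$, then $U$ lies between $y$ and $y_j$, at distance at least $\theta_j$ from $y_j$. Hence $|U-y|\le M$, which has probability at most $M$. The mean of $\operatorname{sign}(y-U)$ is $\operatorname{clip}(y)$, so
$$\tfrac12|\psi-y|\le M+\tfrac12(|y|-1)_+.\tag{6}$$

For a step from time $r$ to time $t$, write $\sigma=\sigma(t-r)$. The algorithm applies the Markov kernel
$$\hat{\mathsf K}\phi(x)=\mathbb E\Big[\tfrac{1+\psi}2\,\phi(x+\sigma Z)+\tfrac{1-\psi}2\,\phi(x-\sigma Z)\Big].$$
Since $Z$ is symmetric and $a$ is odd, the possibly signed kernel $\mathsf K$ of Lemma 8 is given by the same formula with $y$ in place of $\psi$. For $\phi$ with values in $[0,1]$, (6) gives $|\mu_r^g(\hat{\mathsf K}-\mathsf K)\phi|\le\xi(r)$.

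Let $\hat\mu_t$ be the output law of the algorithm run with horizon $t$ and all other parameters unchanged. Conditioning on $\tau_1$ shows that
$$\hat\mu_t\phi=S(t)\,\mathbb E\phi(\sigma(t)G)+\int_0^t\pi(t-r)\,\hat\mu_r\hat{\mathsf K}\phi\,dr.$$
Subtract the identity of Lemma 8. Since $\hat{\mathsf K}\phi$ takes values in $[0,1]$, the function $\mathrm{err}(t)=\mathrm{TV}(\hat\mu_t,\mu^g_t)$ satisfies
$$\mathrm{err}\le\pi*(\mathrm{err}+\xi).$$
Iterate this $k$ times. The remainder $(\pi^{*k}*\mathrm{err})(T)$ is at most $\mathbb P(\tau_1+\dots+\tau_k\le T)$, which tends to $0$. Thus $\mathrm{err}(T)\le(\nu*\xi)(T)$, and Lemma 7 concludes. ∎

**Proof of Theorem 3.**

*Part 1.* Let $K=K(\eta)$ and $g=f_K$. Start $\mathcal J$ at level $0$. For $j\in\mathcal J$ with $j<K$, set
$$\theta_j=2\delta_j,\qquad j^+=\min\{K,\;K(\delta_j/2)\}.$$
If $K$ is finite, it is the last level and $\theta_K=0$. The margins at least halve from one level to the next, so they sum to at most $4$.

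Since $\delta_{j^+-1}>\delta_j/2$, we have $2^{j^+}\theta_j\le8\cdot2^{j^+-1}\delta_{j^+-1}$. The indices $j^+-1$ are distinct and smaller than $K$. Proposition 2 therefore bounds the cost by $36DT(1+8H_a(\eta))$ in either mode.

Under (a), $|f_j-g|\le\theta_j$ for all $j\in\mathcal J$. In exact mode $|a|\le1$, so $\xi=0$. By Lemma 9, the output law is $\mu_T^g$.

*Part 2, under (a).* Keep these choices and take $\eta=\varepsilon/\sqrt T$. Girsanov's theorem and Pinsker's inequality give $\mathrm{TV}(\mu_T^g,\mu_T^f)\le\eta\sqrt T/2=\varepsilon/2$. This settles the case $D=d$.

In dimension-free mode, for any vector $u$ with $|u|\le\theta$,
$$\mathbb E\big(|\langle u,a(Z)\rangle|-\theta\big)_+\le\theta\,\mathbb E\big(|G_1|/\sqrt D-1\big)_+\le\theta e^{-D/2}.$$
Summing over the levels gives $\xi\le\frac92e^{-D/2}$. With $D=4L$, Lemma 9 bounds the distance from the output law to $\mu_T^g$ by
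$$324DTe^{-D/2}=1296\,(Le^{-L})\,Te^{-L}\le\varepsilon/2.\tag{7}$$

*Part 2, under (b).* Let $\eta=\varepsilon/(180DT)$, $K=K(\eta)$ and $g=f$. Let $i$ attain the minimum in $H_b(\eta)$, and put $\Sigma=\sum_{i\le j<K}2^{j/2}\delta_j$. Take $\mathcal J=\{i,\dots,K\}$, with
$$\theta_j=2^{-j/2}\delta_j\Sigma/\eta\quad(j<K),\qquad\theta_K=0.$$
By Proposition 2, the cost is at most $36DT(2^i+2\Sigma^2/\eta)\le72DT\,H_b(\eta)$.

In both modes, $\mathbb E\langle u,a(Z)\rangle^2\le|u|^2$. Assumption (b) thus gives $\int\mathbb E(y_j-y)^2\,d\omega\le\delta_j^2$, and so
$$\int\mathbb E(|y_j-y|-\theta_j)_+\,d\omega\le\min\Big(\delta_j,\frac{\delta_j^2}{4\theta_j}\Big).\tag{8}$$
The right-hand sides sum to at most $\eta/4+\delta_K\le5\eta/4$. They contribute at most $90DT\eta=\varepsilon/2$ in Lemma 9. The term $(|y|-1)_+$ vanishes in exact mode, and otherwise contributes at most $\varepsilon/2$ by (7). ∎

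**Proof of Corollary 4.** By Theorem 1 and the exact-mode bounds just proved, it suffices to evaluate $H_a$ and $H_b$. Write $K=K(\eta)$, so that $2^K\asymp\eta^{-\gamma}$.

The geometric sum $H_a(\eta)\asymp\sum_{j<K}2^{j(1-1/\gamma)}$ gives the first table. For $\gamma<1$ we have $H_a(0)<\infty$, so Theorem 3(1) gives exact samples at finite cost.

In $H_b$, the choice $i=K$ has value of order $\eta^{-\gamma}$. For $i<K$, the value has order
$$2^i+\eta^{-1}2^{i(1-2/\gamma)}\ \ (\gamma<2),\qquad2^i+\eta^{-1}(K-i)^2\ \ (\gamma=2),\qquad2^i+\eta^{1-\gamma}\ \ (\gamma>2).$$
The first expression is smallest when $2^i\asymp\eta^{-\gamma/2}$, and the third when $i=0$. The second is $O(\eta^{-1}K^2)$ at $i=0$. It is $\Omega(\eta^{-1}K^2)$ for $i\le3K/4$ and $\Omega(\eta^{-3/2})$ for larger $i$. This gives the second table. ∎

**Proof of Theorem 5.**

*Part 1.* Since $\sum_{j\ge i}2^{j+1}\theta_j=\lambda$ and $2^i\le\lambda$, Proposition 2 bounds the cost by $\Lambda$. By Lemma 9 with $g=f$, and by (8), the error is at most a constant times
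$$\sup_{j\ge i}(\delta_j-\theta_j)_+\ \text{ under (a)},\qquad\sum_{j\ge i}\min(\delta_j,\delta_j^2/\theta_j)\ \text{ under (b)}.$$

When $\gamma>1$, define $J$ by $2^{J(1-1/\gamma)}=c_0\lambda/i$, for a constant $c_0\le1$. Then $J\le\frac{\gamma}{\gamma-1}(i+1)$, so $\theta_j\ge c_\gamma2^{-j}\lambda/i$ for $i\le j\le J$, where $c_\gamma>0$ depends only on $\gamma$. Taking $c_0\le c_\gamma/A$ ensures that $\theta_j\ge\delta_j$ in this range. We now go through the cases.

- **(a), $\gamma>1$.** Only the levels $j>J$ contribute. The error is $O(2^{-J/\gamma})=O\big((i/\lambda)^{1/(\gamma-1)}\big)$.
- **(a), $\gamma\le1$.** We have $\theta_j\ge\delta_j$ whenever $2Aj(j+1)2^{j(1-1/\gamma)}\le\lambda i$. For $\gamma<1$ and large $\lambda$, this holds for all $j$, and the error is zero. For $\gamma=1$, it holds for $j$ up to order $\sqrt\lambda$, and the error is $2^{-\Omega(\sqrt\lambda)}$.
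- **(b), $\gamma\ge2$.** Splitting the sum at $J$ bounds the error by $O\big(\frac i\lambda\sum_{j\le J}2^{j(1-2/\gamma)}+2^{-J/\gamma}\big)$. This is $O\big((i/\lambda)^{1/(\gamma-1)}\big)$ for $\gamma>2$ and $O(i^2/\lambda)$ for $\gamma=2$.
- **(b), $\gamma<2$.** The error is $O\big(\sum_{j\ge i}j^22^{j(1-2/\gamma)}/(\lambda i)\big)=O(i\lambda^{-2/\gamma})$.

Since $\lambda\asymp\Lambda$ and $i\asymp\log\Lambda$, each bound is at most $\varepsilon$ under the stated condition on $\Lambda$.

*Part 2.* The null instance satisfies every profile, so the numbers $n_j$ of Appendix A do not depend on $\gamma$. Let $R$ be large and put $R'=R/144$. For each integer $j\in[\frac32\log_2R',\,2\log_2R']$, choose $\gamma\in[2,3]$ with $2^{j(1-1/\gamma)}=R'$. Then
$$2^{-j/\gamma}=(R')^{-1/(\gamma-1)}\ge12R^{-1/(\gamma-1)}.$$
Lemma 6 for this $\gamma$ gives $2^jn_j\ge R'/6$. There are $\Omega(\log R)$ such integers $j$, so (3) yields $\Lambda_0=\Omega(R\log R)$. ∎
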